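# Learning quantum processes without input control at the classical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Quek and Rosati showed that a process with a random classical input and a quantum output can be learned agnostically from one copy of each output. Their sample size is quadratic in the logarithm of a covering number of the hypothesis class. For projector-valued classes we prove that the classical rates hold instead, in every Hilbert space dimension. The excess risk is bounded by Dudley's entropy integral in operator norm, the confidence enters only through an additive $\sqrt{\log(1/\delta)/n}$, and the rate improves to order $1/n$ when the optimal risk is small. In particular, $\Theta(\epsilon^{-2}\log(m/\delta))$ non-identical states are necessary and sufficient to select a near-optimal hypothesis among $m$. The main tool is a transformation that squares the failure probability of a measurement without repeating it.

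## I. Introduction

An observer who cannot choose the inputs of a quantum process may see each output state only once. Classically this is harmless, because every hypothesis can be scored on the same data. Quantum hypotheses are scored by measurements that need not commute, so testing one of them can spoil the data for the others.

Fanizza, Quek and Rosati [1] proved that learning is nevertheless possible, with more samples than a classical learner needs. We show that for projector-valued hypotheses the overhead can be reduced to a constant factor.

### A. Setting

We use the model of [1]. The learner receives $(x_k,\rho(x_k))_{k=1}^n$. The $x_k$ are drawn independently from an unknown distribution, and $\rho$ is an unknown state-valued function on a finite-dimensional space. A hypothesis $h\in\mathcal C$ assigns a projector $h(x)$ to each input. Its true and empirical risks are
$$R(h)=1-\mathbb E_x\operatorname{Tr}[\rho(x)h(x)],\qquad \hat R(h)=1-\frac1n\sum_{k=1}^n\operatorname{Tr}[\rho(x_k)h(x_k)].$$
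We write $R^*=\inf_{\mathcal C}R$ and assume no relation between $\rho$ and $\mathcal C$. For $p=1,2$, let
$$\|g-h\|_{p,\infty}=\Big(\frac1n\sum_{k=1}^n\|g(x_k)-h(x_k)\|^p\Big)^{1/p},$$
where $\|\cdot\|$ is the operator norm. The covering number $\gamma_{p,\infty}(n,\epsilon,\mathcal C)$ is the size of a smallest internal $\epsilon$-net in this pseudometric, maximized over $x_1,\dots,x_n$.

Throughout, $C$ is an absolute constant that may change from line to line, and $\delta\in(0,1)$. For infinite classes we make the usual measurability assumptions. All results also hold for hypotheses valued in effects $0\le h(x)\le\mathbf 1$.

### B. Results

#### 1. Empirical risk minimization

For a finite class of size $m$, let $\mathcal G$ be Talagrand's chaining functional for $\|\cdot\|_{2,\infty}$, recalled in Section II. It is at most $C\sqrt{\log m}$ and can be much smaller.

**Theorem 1 (Optimal quantum empirical risk minimization).** *Fix $x_1,\dots,x_n$ and a class of $m$ hypotheses. For each bound below, there is a measurement on one copy of an arbitrary product state $\rho_1\otimes\dots\otimes\rho_n$ whose outcome $\hat h\in\mathcal C$ satisfies the bound with probability at least $1-\delta$. Here $\rho_k$ takes the place of $\rho(x_k)$ in $\hat R$.*

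*(a)*
$$\hat R(\hat h)\le\min_h\hat R(h)+C\,\frac{\mathcal G+\sqrt{\log(e/\delta)}}{\sqrt n}.$$
*The measurement also estimates $\hat R(\hat h)$ to this accuracy.*

*(b) For any prescribed $\lambda\in(0,1]$,*
$$\hat R(\hat h)\le(1+\lambda)\min_h\hat R(h)+C\,\frac{\log(em/\delta)}{\lambda n}.$$

Thus $n=O(\epsilon^{-2}\log(m/\delta))$ suffices for accuracy $\epsilon$. Theorem 1 of [1] uses
$$n=\tilde O\big(\epsilon^{-2}\log(1/\delta)\max\{\log(m/\delta),\log^2m\}\big).$$

#### 2. Learning infinite classes

Our main result strengthens the projector-valued case of the main theorem of [1] (Theorem 4 there).

**Theorem 2 (Learning at the classical rate).** *For each bound below, there is a learner whose output $\hat h\in\mathcal C$ satisfies it with probability at least $1-\delta$, for every input distribution and every process $\rho$.*

*(a) For any prescribed $u\in(0,1]$,*
$$R(\hat h)\le R^*+C\left(u+\frac1{\sqrt n}\int_u^1\sqrt{\log\gamma_{2,\infty}(n,s,\mathcal C)}\,ds+\sqrt{\frac{\log(e/\delta)}n}\right).$$

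*(b) For any prescribed $\lambda,u\in(0,1]$,*
$$R(\hat h)\le(1+\lambda)R^*+C\left(u+\frac{\log\gamma_{1,\infty}(2n,u,\mathcal C)+\log(e/\delta)}{\lambda n}\right).$$

By (b), excess risk $\epsilon$ is reached once
$$n\ge C\epsilon^{-2}\big(\log\gamma_{1,\infty}(2n,\epsilon/C,\mathcal C)+\log(e/\delta)\big).$$
If $R^*=O(\epsilon)$, then $\epsilon^{-1}$ in place of $\epsilon^{-2}$ gives risk $O(\epsilon)$. The quantitative form of the theorem in [1] has the square of $\log\gamma_{1,\infty}$, multiplied by $\log(1/\delta)$. Part (a) gains further by using all scales at once. Section VI gives matching lower bounds, and a class for which the bound drops from $\epsilon^{-4}$ to $\epsilon^{-2}$.

### C. Related work

The model originates with Chung and Lin [2]. The algorithms of [1] adapt the threshold search of Bădescu and O'Donnell [3], which is the source of the squared logarithm. An appendix of [1] shows that $\log\gamma_{1,\infty}=o(n)$ already implies learnability, but its sample size is still quadratic in the logarithm of the net size.

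For identical copies, shadow tomography has since improved considerably. Chen, O'Donnell, Pelecanos and Wright [4] use $\tilde O(\epsilon^{-3}\log m\sqrt{\log d})$ copies in dimension $d$, at constant confidence. Jeronimo, Huang and Liu [5], and independently Grewal, Pelecanos, Spilecki, Tang and Wright [6], use $O(\epsilon^{-2}\log m\log(m/\delta))$ copies in any dimension. The latter bound can be applied to the joint input–output state and a net of $\mathcal C$, and is again quadratic in the metric entropy.

The closest technique is that of [5]. It applies an averaged pretty good measurement to a random number of copies, proves a bias bound of order $\sqrt{\log m/n}$, and removes the prior by minimax, as Harrow and Winter [7] did for state discrimination. Lemma 4 below builds on this scheme.

In view of [4, 5], we do not claim as new a single factor $\log m$ for selection from identical copies at constant confidence. To our knowledge, the new points for empirical risk minimization are the dimension-free chaining bound, the additive dependence on $\log(1/\delta)$ and the small-risk rate, all on non-identical states. The confidence term needs a separate idea. Repetition multiplies the cost by $\log(1/\delta)$, and [6] shows that the error probability of a pretty good measurement can decay only polynomially in $n$.

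We borrow several further ideas. Lemma 2 is an elementary form of the recoverability inequalities of [8]. Bounding the regret of posterior sampling by information gain goes back to Russo and Van Roy [9], and information bounds were combined with chaining in [10]. Alternating Newton steps with smoothing is modelled on Moser's iteration [11].

### D. Technical overview

We first build a measurement on a random half of the data whose outcome has small expected loss on the other half. Its bias is a subgaussian process indexed by $\mathcal C$, so chaining applies. The guarantee is an operator inequality, and therefore holds on entangled inputs too.

We then reduce the failure probability. Test the selected hypothesis on a few unused systems, and let $\Delta$ be the effect describing failure. Conjugating the successful effects by $\mathbf 1+\Delta/2$ leaves a failure effect of at most $\Delta^2$. This conjugation acts on the test systems, so it could invalidate the test. We prevent that by first averaging $\Delta$ over random deletions of systems.

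Each step consumes a small fraction of the data, and the fractions form a geometric series. The result is a threshold search with optimal confidence. Bisection turns it into risk minimization.

### E. Outlook

Our bounds concern sample size, and the measurements are not claimed to be efficient. We do not improve the results of [1] on the trace-distance loss or on estimating all risks simultaneously. A classical rate for the latter task would give shadow tomography with $O(\epsilon^{-2}\log m)$ copies, which [5, 6] leave open.

## II. Preliminaries

### A. Notation

Until Section V, the class $\mathcal C$ has $m$ elements and the inputs are fixed. Site $k\in[n]$ has Hilbert space $\mathcal H_k$ and loss operators $L_{h,k}=\mathbf 1-h(x_k)$. For $T\subseteq[n]$, put $\mathcal H_T=\bigotimes_{k\in T}\mathcal H_k$ and
$$N_h^T=\sum_{k\in T}L_{h,k},\qquad Z_h^T=(N_h^T)^{1/2},\qquad \Lambda_h^T=\sum_{k\in T}\operatorname{Tr}[\rho_kL_{h,k}].$$
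We abbreviate $\Lambda_h=\Lambda_h^{[n]}=n\hat R(h)$. Operators are extended by the identity on other sites.

For fixed $h$, all the $Z_h^T$ commute. Braces, as in $\{Z_h^T\le a\}$, denote their joint spectral projectors. We write $T\sim_pI$ when $T$ contains each element of $I$ independently with probability $p$.

### B. Concentration and chaining

**Fact 1 (Chernoff bound).** *If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then $\Pr[|\sqrt X-\sqrt\mu|>w]\le2e^{-w^2}$.*

Indeed, the tail beyond $x$ is at most $\exp(\mu(e^t-1)-tx)$ with $e^t=\sqrt{x/\mu}$. Since $t\ge1-e^{-t}$, this is at most $e^{-(\sqrt x-\sqrt\mu)^2}$. Working in a joint eigenbasis gives the operator form
$$\mathbb E_{T\sim_pI}\{|Z_h^T-\sqrt p\,Z_h^I|>w\}\le2e^{-w^2}\,\mathbf 1.\tag{1}$$

Talagrand's functional is
$$\mathcal G=\min\max_{h\in\mathcal C}\sum_{i\ge0}2^{i/2}\min_{g\in\mathcal C_i}\|g-h\|_{2,\infty}.$$
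The outer minimum is over subsets $\mathcal C_i\subseteq\mathcal C$ with $|\mathcal C_0|=1$ and $|\mathcal C_i|\le2^{2^i}$. Put $d(g,h)=\sqrt n\,\|g-h\|_{2,\infty}$.

**Fact 2 (Generic chaining [12, Ch. 2]).** *Suppose centered random variables $X_h$ satisfy $\Pr[X_g-X_h>t\,d(g,h)]\le3e^{-t^2/8}$ for all $g,h$ and $t>0$. Then*
$$\mathbb E\max_{g,h}(X_g-X_h)\le C\sqrt n\,\mathcal G.$$
*Moreover, $\mathcal G\le C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$, where $\mathcal N(s)$ is the $s$-covering number of $\mathcal C$ in $\|\cdot\|_{2,\infty}$.*

To treat both parts of Theorem 1 together, fix $\lambda\in(0,1/2]$ and set
$$\kappa=\min\Big\{\frac{\log(em)}\lambda,\ \sqrt n\,\mathcal G+\lambda n+\frac1\lambda\Big\}.\tag{2}$$
Note that $\kappa\ge1/\lambda$. We often use the following, valid for $x,y\ge0$:
$$\sqrt{xy}\le\lambda x+y/\lambda,\qquad(x+y)^2\le(1+\lambda)x^2+2y^2/\lambda.\tag{3}$$

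**Lemma 1 (Risks on a random subset).** *Let $I\subseteq[n]$, $T\sim_pI$ and $\ell\ge1$. With probability at least $1-2e^{-\ell}$, every $h$ satisfies*
$$|\Lambda_h^T-p\Lambda_h^I|\le\lambda p\Lambda_h^I+C(\kappa+\ell/\lambda).$$

*Proof.* If the first term attains the minimum in (2), use Fact 1 with $w^2=\ell+\log m$, a union bound and (3).

Otherwise, let $X_h=\Lambda_h^T-p\Lambda_h^I$. By Hoeffding's inequality, Fact 2 applies and gives $\mathbb E\max_h|X_h|\le C\sqrt n\,\mathcal G+\sqrt n$. By the bounded differences inequality, the maximum exceeds its mean by more than $\sqrt{n\ell}$ with probability at most $e^{-\ell}$. Now use (3). ∎

### C. An entropy inequality

Let $S(\tau\|\sigma)=\operatorname{Tr}\tau(\log\tau-\log\sigma)$. For a state $\sigma$ on $AB$, the derivative of the logarithm at $\sigma_A$ is
$$\mathcal T(Y)=\int_0^\infty(\sigma_A+s)^{-1}Y(\sigma_A+s)^{-1}ds,$$
defined for $Y$ supported on $\operatorname{supp}\sigma_A$. This map is positive, is self-adjoint for the trace inner product, and sends $\sigma_A$ to its support projector. So for a state $\tau$ supported on $\operatorname{supp}\sigma$,
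$$\hat\tau=\operatorname{Tr}_A[(\mathcal T(\tau_A)\otimes\mathbf 1)\sigma]\tag{4}$$
is a state on $B$. It is linear in $\tau$, and $\hat\sigma=\sigma_B$.

**Lemma 2.** *For every Hermitian $G$ on $B$,*
$$\operatorname{Tr}[\tau_BG]-\operatorname{Tr}[\hat\tau(e^G-\mathbf 1)]\le S(\tau\|\sigma)-S(\tau_A\|\sigma_A).$$

*Proof.* Measure $G$, and let $\tau_y,\sigma_y$ be the unnormalized states of $A$ for the eigenvalue $y$. Put $\sigma'=\sum_ye^y\sigma_y$, which has the same support as $\sigma_A$. Two applications of data processing give
$$S(\tau\|\sigma)\ge\sum_yS(\tau_y\|\sigma_y)=\operatorname{Tr}[\tau_BG]+\sum_yS(\tau_y\|e^y\sigma_y)\ge\operatorname{Tr}[\tau_BG]+S(\tau_A\|\sigma').$$
By operator concavity, $\log\sigma'\le\log\sigma_A+\mathcal T(\sigma'-\sigma_A)$. By self-adjointness, $\operatorname{Tr}[\tau_A\mathcal T(\sigma'-\sigma_A)]=\operatorname{Tr}[\hat\tau(e^G-\mathbf 1)]$. Combining these proves the claim. ∎

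## III. Threshold search with optimal confidence

This section proves the following statement.

**Lemma 3 (Threshold search on non-identical states).** *Let $I\subseteq[n]$, $v\ge0$ and $\ell\ge1$. There is a measurement on $\mathcal H_I$ that returns a hypothesis or "none". On every product state, except with probability $10e^{-\ell}$, both of the following hold:*

1. *It returns "none" only if $\min_g\Lambda_g^I>v$.*
2. *Any returned $h$ satisfies $\Lambda_h^I\le v+C(\lambda v+\kappa+\ell/\lambda)$.*

The construction uses measurements defined on all subsets of the sites. A **selector** $M$ assigns to each $J\subseteq[n]$ positive operators $(M_h^J)_{h\in\mathcal C}$ on $\mathcal H_J$ with $\sum_hM_h^J\le\mathbf 1$. The missing weight is an abort outcome. The selector is **complete** if it never aborts.

### A. Selection in expectation

**Lemma 4.** *There is a complete selector such that, for all $I\subseteq[n]$ and $g\in\mathcal C$,*
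$$(1-\lambda)\,\mathbb E_{J\sim_{1/2}I}\sum_hM_h^J\otimes N_h^{I\setminus J}\le\tfrac12N_g^I+C\kappa\,\mathbf 1.\tag{5}$$

*Proof.* Let an adversary choose a random pair $(g,I)$ and, given this pair, a state on $\mathcal H_I$. The expected difference between the two sides of (5) is affine in the adversary's strategy and in the selector. Both range over compact convex sets in finite dimension. By the minimax theorem, it suffices to find a selector for each fixed adversary. Let $p$ be the law of $g$.

**The measurement.** Put $r=4n^2$ and give each site of $I$ an independent uniform label in $[2r]$. Register $A_j$, with Hilbert space $\bigoplus_{T\subseteq[n]}\mathcal H_T$, holds the set of sites labelled $j$ together with their systems.

For $p_g>0$, let $\tau^g$ be the state of $A_1\cdots A_{2r}$ given $g$, and let $\sigma=\sum_gp_g\tau^g$. These states are invariant under permutations of the registers. Let $\mathcal T_j$ be the derivative of the logarithm at the marginal $\sigma_{<j}$ on $A_1\cdots A_{j-1}$.

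Given $J$, the selector labels its sites uniformly in $[r]$ and picks $j\in[r]$ uniformly. It measures $A_{<j}$ with the POVM $(\mathcal T_j(p_h\tau^h_{<j}))_h$, completed arbitrarily outside the support. When $J\sim_{1/2}I$, this reproduces the labelling above, with $I\setminus J$ occupying the last $r$ registers.

For a list $G=(G_k)$ of single-site Hermitian operators, let $N_G=\bigoplus_T\sum_{k\in T}G_k$. For a mixture $\tau$ of the $\tau^g$, let $\hat\tau_j$ be the state (4) with $A=A_{<j}$ and $B=A_j$. Define
$$\Phi(\tau,G)=\sum_{j=1}^r\operatorname{Tr}[\tau_{A_j}N_G],\qquad\hat\Phi(\tau,G)=\sum_{j=1}^r\operatorname{Tr}[\hat\tau_jN_G].$$
Both are linear in each argument and monotone in $G$. Write $L_h=(L_{h,k})_k$. By permutation invariance, our goal is
$$(1-\lambda)\sum_hp_h\hat\Phi(\tau^h,L_h)\le\sum_hp_h\Phi(\tau^h,L_h)+C\kappa.\tag{6}$$

**The basic inequality.** Given $I$ and the sets in $A_{<j}$, each remaining site enters $A_j$ independently with probability $q=1/(2r-j+1)\le1/r$. Reweighting by a positive operator on $A_{<j}$ does not change this. So $\hat\tau_j$ is a mixture of states obtained by keeping each site of some set $W$ with probability $q$. Consequently,
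$$|\Phi(\tau,G)|,\ |\hat\Phi(\tau,G)|\le\sum_k\|G_k\|.\tag{7}$$

Suppose all $\|G_k\|\le1$, and put $G'_k=e^{G_k}-\mathbf 1$. Averaging $e^{N_G}$ over the kept set gives $\prod_{k\in W}(\mathbf 1+qG'_k)$. This differs from $\mathbf 1+q\sum_{k\in W}G_k'$ by at most $e^{2nq}-1-2nq\le(2nq)^2\le1/r$ in norm. Summing Lemma 2 over $j\le r$, the entropies telescope:
$$\Phi(\tau,G)-\hat\Phi(\tau,G')\le S(\tau_{\le r}\|\sigma_{\le r})+1\le\log(e/\pi)\quad\text{whenever }\pi\tau\le\sigma.\tag{8}$$

**The cardinality bound.** Take $\tau=\tau^h$, $\pi=p_h$ and $G=-\lambda L_h$. Since $1-e^{-\lambda x}\ge\lambda(1-\lambda)x$ on $[0,1]$,
$$(1-\lambda)\hat\Phi(\tau^h,L_h)\le\Phi(\tau^h,L_h)+\lambda^{-1}\log(e/p_h).$$
Averaging over $h\sim p$ gives (6) with error $\log(em)/\lambda$.

**The chaining bound.** Let $G$ be arbitrary. On the sites with $\|G_k\|\le1$, apply (8) to $-G$, and use $e^{-x}-1\le-x+x^2$ and (7). On the other sites use (7) alone. Adding the two bounds gives
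$$(\hat\Phi-\Phi)(\tau,G)\le\log(e/\pi)+2\sum_k\|G_k\|^2.$$
Rescaling $G$ optimally yields
$$(\hat\Phi-\Phi)(\tau,G)\le\Big(8\log(e/\pi)\sum_k\|G_k\|^2\Big)^{1/2}.\tag{9}$$

Draw $h\sim p$, and define $X_g=(\hat\Phi-\Phi)(\tau^h,L_g)$ for $g\in\mathcal C$. These variables are centered, because $\hat\sigma_j=\sigma_{A_j}$.

Suppose the event $X_g-X_{g'}>t\,d(g,g')$ has probability $\pi>0$. Let $\tau$ be the mean of $\tau^h$ conditioned on it, so that $\pi\tau\le\sigma$. Applying (9) to $G=L_g-L_{g'}$ gives $\pi\le e^{1-t^2/8}$. Fact 2 now shows that
$$\sum_hp_h(\hat\Phi-\Phi)(\tau^h,L_h)\le\mathbb E\max_gX_g\le C\sqrt n\,\mathcal G.$$
Since $\hat\Phi(\tau^h,L_h)\ge0$, the two bounds together prove (6). ∎

### B. Passing a test with constant probability

Given a selector and a set $I$, hold out $T\sim_\alpha I$ and select $h$ from the other sites. Then test whether $Z_h^T\le\sqrt\alpha\,b$. The effect describing an abort or a failed test is
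$$\Delta^I=\mathbf 1-\mathbb E_{T\sim_\alpha I}\sum_hM_h^{I\setminus T}\otimes\{Z_h^T\le\sqrt\alpha\,b\}.$$
It acts on $\mathcal H_I$ and satisfies $0\le\Delta^I\le\mathbf 1$.

**Definition 1.** The selector is **$(\alpha,a,b,\eta)$-reliable** if $\langle\xi|\Delta^I|\xi\rangle\le\eta$ for all $I\subseteq[n]$, all $g\in\mathcal C$ and all unit vectors $\xi$ in the range of $\{Z_g^I\le a\}$.

**Lemma 5.** *For $a\ge0$ and $0<\alpha\le1/4$, there is an $(\alpha,a,b,1/8)$-reliable selector with*
$$b=\sqrt{a^2+C(\lambda a^2+\kappa)}+6/\sqrt\alpha.$$

*Proof.* Fix $I,g,\xi$ as in the definition. Assign the sites of $I$ independently and uniformly to four sets $J_1,J_2,T,U$. Apply the selector of Lemma 4 to $J_1$ and to $J_2$, obtaining $h_1$ and $h_2$. Measure $N_{h_2}^T$, and let $\mathsf E$ be the event that the result exceeds a number $t$ chosen below.

Inside an expectation, an observable stands for the result of measuring it. By symmetry,
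$$\mu:=\mathbb EN_{h_1}^U=\mathbb EN_{h_2}^U=\mathbb EN_{h_2}^T.$$

Condition on $J_2$, $T$ and the outcomes obtained there, and apply (5) to the set $J_1\cup U$. With comparator $g$, this gives $\mu\le a^2/2+C\kappa$. Next use comparator $g$ on $\mathsf E$ and comparator $h_2$ on its complement. After cancellation,
$$\mathbb E[1_{\mathsf E}N_{h_2}^U]\le\mathbb E[1_{\mathsf E}N_g^U]+\lambda\mu+C\kappa.\tag{10}$$

To bound the left side, imagine measuring all $L_{h_2,k}$ on $T\cup U$ before this set is split. This shows $\mathbb E(N_{h_2}^T-N_{h_2}^U)^2\le2\mu$. So the left side is at least $t\Pr[\mathsf E]-\sqrt{2\mu}$.

On the right side, the marginal law of $N_g^U$ is unaffected by measurements on other sites. Given eigenvalues of the $L_{g,k}$ summing to at most $a^2$, its mean and variance are at most $a^2/4$. Hence
$$\mathbb E[1_{\mathsf E}N_g^U]\le\tfrac{a^2}4\Pr[\mathsf E]+\mathbb E(N_g^U-\tfrac{a^2}4)_+\le\tfrac{a^2}4\Pr[\mathsf E]+\tfrac a2.$$
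By (10) and (3), $(t-a^2/4)\Pr[\mathsf E]\le C(\lambda a^2+\kappa)$. Taking $4t=a^2+C(\lambda a^2+\kappa)$ with a larger constant makes $\Pr[\mathsf E]\le1/16$.

The new selector keeps each site it is given with probability $1/(4(1-\alpha))$, and applies the old selector to the kept set. If $T'\sim_\alpha I$ is held out, the kept set is distributed as $J_2$. Put $W=I\setminus J_2$. Given $J_2$, we have $T'\sim_{4\alpha/3}W$ and $T\sim_{1/3}W$.

Measure all $L_{h_2,k}$ on $W$ and draw both subsets. Apply Fact 1 with $w=3$ to each. Except with probability $1/16+4e^{-9}<1/8$,
$$Z_{h_2}^{T'}\le\sqrt{4\alpha/3}\,Z_{h_2}^W+3\le2\sqrt\alpha\,(\sqrt t+3)+3\le\sqrt\alpha\,b.\qquad∎$$

### C. Squaring the failure probability

**Lemma 6.** *Let $0<\alpha\le\beta\le1/4$, $w>0$, $a\ge4w/\alpha$ and $\theta=[(1-\alpha)(1-\beta)]^{-1/2}$. If an $(\alpha,a,b,\eta)$-reliable selector exists, then so does a $(\beta,a',b',\eta')$-reliable selector, where*
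$$a'=\theta(a-4w/\alpha),\qquad b'=\theta(b+4w/\alpha),\qquad\eta'=2\eta^2+92e^{-w^2}.$$

*Proof.* Let $M$ be the given selector and put $\zeta=2e^{-w^2}$. For a set $J$, delete $D\sim_\alpha J$, hold out $T\sim_\alpha J\setminus D$, and let $F=J\setminus(D\cup T)$. Define
$$\bar M_h^J=\mathbb E_{D,T}\,M_h^F\otimes\{Z_h^T\le\sqrt\alpha\,b\},\qquad\bar\Delta^J=\mathbf 1-\sum_h\bar M_h^J=\mathbb E_D\,\Delta^{J\setminus D}.$$
The new selector has effects $X^J\bar M_h^JX^J$, where $X^J=\mathbf 1+\bar\Delta^J/2$. It is valid because
$$\mathbf 1-\sum_hX^J\bar M_h^JX^J=\tfrac34(\bar\Delta^J)^2+\tfrac14(\bar\Delta^J)^3,\tag{11}$$
and this operator lies between $0$ and $(\bar\Delta^J)^2$.

Fix $I$, $g$ and a unit vector $\xi$ in the range of $\{Z_g^I\le a'\}$. Let $U\sim_\beta I$ be the new test set, and let $J=I\setminus U$.

**Controlling the abort probability.** Fix $J$. Put $a_1=\sqrt{1-\beta}\,a'+w$, and define the commuting projectors
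$$P=\{Z_g^J\le a_1\},\qquad P_D=\{Z_g^D\le\sqrt\alpha\,a_1+w\},$$
$$Q_D=\big\{|Z_g^D-\sqrt\alpha\,Z_g^J|\le w,\ \ |Z_g^{J\setminus D}-\sqrt{1-\alpha}\,Z_g^J|\le w\big\}.$$
By (1), $\mathbb E_D(\mathbf 1-Q_D)\le2\zeta$. Write $\Delta-Q\Delta Q=(\mathbf 1-Q)\Delta+Q\Delta(\mathbf 1-Q)$ and apply Cauchy–Schwarz to each term. This gives
$$\big\|\bar\Delta^J-\mathbb E_D\,Q_D\Delta^{J\setminus D}Q_D\big\|\le2\sqrt{2\zeta}.\tag{12}$$

We have $Q_DP=P_DQ_DP$. Also $P_D$ commutes with $\Delta^{J\setminus D}$, since they act on disjoint sites. Therefore
$$Q_D\Delta^{J\setminus D}Q_DP=(Q_DP_D)\,\Delta^{J\setminus D}\,(Q_DP_D)\,P.\tag{13}$$
On the range of $Q_DP_D$ we have $Z_g^J\le a_1+2w/\sqrt\alpha$, and hence
$$Z_g^{J\setminus D}\le\sqrt{1-\alpha}\,a_1+3w/\sqrt\alpha\le a.$$
By reliability of $M$, the operator (13) has norm at most $\eta$. Together with (12), this gives $\|\bar\Delta^JP\|\le\eta+2\sqrt{2\zeta}$.

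By (1), $\mathbb E_U\|(\mathbf 1-P)\xi\|^2\le\zeta$. Using (11) and Minkowski's inequality, the abort probability is at most
$$\mathbb E_U\|\bar\Delta^J\xi\|^2\le(\eta+4\sqrt\zeta)^2\le2\eta^2+32\zeta.\tag{14}$$

**Controlling the probability of failing the new test.** This probability equals
$$\mathbb E_{U,D,T}\sum_h\big\|B_h\sqrt{M_h^F}\,X^J\xi\big\|^2,\qquad B_h=\{Z_h^T\le\sqrt\alpha\,b,\ Z_h^U>\sqrt\beta\,b'\}.\tag{15}$$
Draw a second deletion set $D'\sim_\alpha J$, independently of $D$ and $T$. Put $K=J\setminus D'$ and $V=T\cap D'$. Then
$$\sqrt{M_h^F}\,X^J\xi=\mathbb E_{D'}\phi_h,\qquad\phi_h=\sqrt{M_h^F}\,(\mathbf 1+\Delta^K/2)\,\xi.$$
The vectors $\phi_h$ depend on the random sets only through $(F,K)$, and $\sum_h\|\phi_h\|^2\le9/4$. Let $O_h=\{Z_h^V\le\alpha b+w\}$, and split $B_h=B_h(\mathbf 1-O_h)+B_hO_h$.

For the first part, fix $U,D,T$. Since $V\sim_\alpha T$, inequality (1) gives $\mathbb E_{D'}B_h(\mathbf 1-O_h)\le\zeta$. Pairing with an arbitrary unit vector and applying Cauchy–Schwarz,
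$$\big\|\mathbb E_{D'}B_h(\mathbf 1-O_h)\phi_h\big\|^2\le\zeta\,\mathbb E_{D'}\|\phi_h\|^2.\tag{16}$$

For the second part, let $O_h'=\{Z_h^V\le\alpha b+w,\ Z_h^U>\sqrt\beta\,b'\}$. By convexity,
$$\big\|\mathbb E_{D'}B_hO_h\phi_h\big\|^2\le\mathbb E_{D'}\langle\phi_h|O'_h|\phi_h\rangle.\tag{17}$$

We average the right side over all the random sets, conditioning on $F$, $K$ and $W=U\cup V$. This fixes $\phi_h$. A site lies in $U$ with probability $\beta$, and in $V$ with probability $\nu=\alpha^2/\theta^2$. In either case it lies in neither $F$ nor $K$. So, conditionally, the sites of $W$ belong to $U$ independently with probability $\beta/(\beta+\nu)$, and otherwise to $V$.

Apply Fact 1 to $U$ and to $V$ on each joint eigenvector of the $L_{h,k}$. Except with probability $2\zeta$,
$$\frac{Z_h^U}{\sqrt\beta}\le\frac{Z_h^W}{\sqrt{\beta+\nu}}+\frac w{\sqrt\beta}\le\frac{Z_h^V+w}{\sqrt\nu}+\frac w{\sqrt\beta}.$$
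If $Z_h^V\le\alpha b+w$, the last expression is at most $b'$. Thus $\mathbb E[O_h'\mid F,K,W]\le2\zeta$.

Combining this with (16) and (17), the probability (15) is at most $2(\zeta+2\zeta)\cdot\frac94\le14\zeta$. Adding (14) gives $2\eta^2+46\zeta=\eta'$. ∎

### D. Proof of Lemma 3

Set $a=\sqrt v+\sqrt\ell$ and $t=\lceil\log_2(2\ell)\rceil$. For $0\le j\le t$, let
$$\alpha_j=2^{-2-(t-j)/4},\qquad w_j=3\cdot2^{j/2},\qquad\eta_j=2^{-2-2^j}.$$
Then $\eta_0=1/8$, $\eta_t\le e^{-\ell}$, $\alpha_t=1/4$, and $2\eta_j^2+92e^{-w_j^2}\le\eta_{j+1}$. Moreover,
$$\sum_j\alpha_j\le2,\qquad\sum_j\frac{w_j}{\alpha_j}=12\cdot2^{t/2}\sum_j2^{-(t-j)/4}\le C\sqrt\ell.$$

Start from an $(\alpha_0,a_0,b_0,1/8)$-reliable selector given by Lemma 5. Apply Lemma 6 with $(\alpha,\beta,w)=(\alpha_j,\alpha_{j+1},w_j)$ for $j=0,\dots,t-1$. The final parameters have the form
$$a_t=\Theta a_0-s,\qquad b_t=\Theta b_0+s,$$
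where $1\le\Theta\le C$ and $0\le s\le C\sqrt\ell$ do not depend on $a_0$.

Choose $a_0=(a+s)/\Theta$, so that $a_t=a$. Running the recursion backwards shows that $a_j\ge4w_j/\alpha_j$ at every step, as Lemma 6 requires. Since $\alpha_0^{-1/2}\le C\sqrt\ell$, we obtain a $(1/4,a,b,e^{-\ell})$-reliable selector with
$$b\le\sqrt{(1+C\lambda)(a+s)^2+C\kappa}+C\sqrt\ell.$$
By (3), this implies
$$(b+2\sqrt\ell)^2\le v+C(\lambda v+\kappa+\ell/\lambda).\tag{18}$$

The measurement draws $T\sim_{1/4}I$ and runs this selector on $I\setminus T$. It returns the outcome $h$ if the test $Z_h^T\le b/2$ passes. After an abort or a failed test it returns "none".

Suppose $\Lambda_g^I\le v$, and let $P=\{Z_g^I\le a\}$. By Fact 1, the product state has weight at most $2e^{-\ell}$ outside $P$. Since $\Delta^I\le2P\Delta^IP+2(\mathbf 1-P)$, the answer is "none" with probability at most $6e^{-\ell}$. This proves claim 1.

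For claim 2, note that given $T$ and $h$, the sites of $T$ are still in their original product state. By Fact 1, the probability that the test passes while $\sqrt{\Lambda_h^T}>b/2+\sqrt\ell$ is at most $2e^{-\ell}$. Lemma 1 fails with probability at most $2e^{-\ell}$. Outside these events, a returned $h$ satisfies
$$(1-\lambda)\Lambda_h^I\le(b+2\sqrt\ell)^2+C(\kappa+\ell/\lambda).$$
Claim 2 follows from (18). ∎

## IV. Empirical risk minimization

It remains to locate the threshold. Early rounds of a bisection need little precision, so they can use little data.

**Theorem 3 (Theorem 1, refined).** *For $\lambda\in(0,1/2]$ and $\kappa$ as in (2), there is a measurement whose outcome satisfies, on every product state and with probability at least $1-\delta$,*
$$\Lambda_{\hat h}\le(1+C\lambda)\min_h\Lambda_h+C\Big(\kappa+\frac{\log(e/\delta)}\lambda\Big).$$

*Proof.* Put $\ell=\log(7/\delta)$ and $v_0=(\kappa+\ell/\lambda)/\lambda\ge1$. We approximately minimize $f(h)=\log(\Lambda_h+v_0)$.

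Choose $r$ with $2^{-r}\log(1+n)\le\lambda$. Assign the sites independently to disjoint batches $I_1,\dots,I_r$, using probability $p_j=1/(j(j+1))$ for $I_j$. Discard the remaining sites. Let $f_j(h)=\log(\Lambda_h^{I_j}/p_j+v_0)$.

Apply Lemma 1 to $I_j$ with confidence parameter $\ell+j$. When its conclusion holds,
$$|\Lambda_h^{I_j}/p_j-\Lambda_h|\le\lambda\Lambda_h+C\lambda j^3v_0,$$
and so $|f_j(h)-f(h)|\le C\lambda j^3$ for all $h$.

A *query at $z\ge\log v_0$ on batch $j$* runs Lemma 3 on $I_j$, with $v=p_j(e^z-v_0)$ and confidence parameter $\ell+j$. Unless one of the two lemmas fails, the following hold with $e_j=C\lambda j^3$:

- The answer "none" implies $\min f\ge z-e_j$.
- An answer $h$ implies $f(h)\le z+e_j$.

Each batch is queried once. Given the assignment, the batches are in a product state, so Lemma 3 applies conditionally on earlier answers. The total failure probability is at most $\sum_{j\ge1}12e^{-\ell-j}\le\delta$.

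Start with $z_-=\log v_0$, $z_+=\log(n+v_0)$ and any $\hat h$. For $j=r,r-1,\dots,1$, query the midpoint $z$ of $[z_-,z_+]$ on batch $j$:

- On "none", replace $z_-$ by $\max\{z_-,z-e_j\}$.
- On an answer $h$ with $z+e_j<z_+$, set $z_+=z+e_j$ and $\hat h=h$.

These updates preserve $z_-\le\min f\le f(\hat h)\le z_+$. Round $j$ turns an interval of length $y$ into one of length at most $y/2+e_j$. The final length is therefore at most
$$\lambda+\sum_{j\ge1}2^{1-j}e_j\le C\lambda.$$
Hence $\Lambda_{\hat h}+v_0\le(1+C\lambda)(\min_h\Lambda_h+v_0)$, which is the claim. ∎

*Proof of Theorem 1.* For (b), use the first term of (2), rescale $\lambda$ by a constant and divide by $n$.

For (a), use the second term of (2) with $\lambda=\sqrt{\log(e/\delta)/n}$, together with $\Lambda_h\le n$. If this $\lambda$ exceeds $1/2$, the bound is trivial.

To obtain the estimate as well, reserve $T\sim_{1/2}[n]$, select $\hat h$ from the other sites, and measure $2N_{\hat h}^T/n$. By Lemma 1, twice the loss on either half approximates $\Lambda_h$ for all $h$, within $n$ times the error in (a). Fact 1 controls the last measurement. Replacing $\delta$ by a constant fraction of itself completes the proof. ∎

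## V. Statistical learning for classical-quantum processes

We now prove Theorem 2. As in [1], the learner reads the classical inputs, builds a net of $\mathcal C$, and minimizes the empirical risk over that net. Given the inputs, the quantum data form a product state, so Theorem 1 applies. The remaining steps are standard classical arguments.

Write $l_h(x)=1-\operatorname{Tr}[\rho(x)h(x)]$. Then $|l_g(x)-l_h(x)|\le\|g(x)-h(x)\|$, and therefore
$$|\hat R(g)-\hat R(h)|\le\|g-h\|_{1,\infty}\le\|g-h\|_{2,\infty}.\tag{19}$$

### A. The entropy integral (proof of Theorem 2(a))

Abbreviate $\gamma(s)=\gamma_{2,\infty}(n,s,\mathcal C)$, which equals $1$ for $s\ge1$. Take a smallest internal $2u$-net of $\mathcal C$ on the observed inputs. The covering number of this net at scale $s$ is at most $\min\{\gamma(2u),\gamma(s/2)\}$. By Fact 2, its chaining functional satisfies
$$\mathcal G\le C\mathcal I,\qquad\mathcal I=\int_u^1\sqrt{\log\gamma(s)}\,ds.$$
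Put $\mathcal E=u+(\mathcal I+\sqrt{\log(e/\delta)})/\sqrt n$. Theorem 1(a) and (19) give $\hat R(\hat h)\le\inf_{\mathcal C}\hat R+C\mathcal E$ with probability at least $1-\delta/2$.

By symmetrization with independent signs $\varepsilon_k$,
$$\mathbb E\sup_h|R(h)-\hat R(h)|\le\frac2n\,\mathbb E\sup_h\Big|\sum_k\varepsilon_kl_h(x_k)\Big|\le4u+\frac{C(\mathcal I+1)}{\sqrt n}.$$
The last step passes to the net and applies Fact 2 conditionally on the inputs. By bounded differences, $\sup_h|R(h)-\hat R(h)|\le C\mathcal E$ with probability at least $1-\delta/2$. The two estimates prove (a). ∎

### B. Small optimal risk (proof of Theorem 2(b))

Since $\lambda$ will be rescaled, assume $\lambda\le1/2$. Put $\gamma=\gamma_{1,\infty}(2n,u,\mathcal C)$ and $\mathcal E=u+\log(e\gamma/\delta)/(\lambda n)$.

Listing each input twice shows that the sample admits a $u$-net in $\|\cdot\|_{1,\infty}$ of size at most $\gamma$. Fix $g$ with $R(g)\le R^*+u$. By Theorem 1(b), (19) and Fact 1, with probability at least $1-2\delta$,
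$$\hat R(\hat h)\le(1+\lambda)\hat R(g)+C\mathcal E\le(1+C\lambda)R^*+C\mathcal E.\tag{20}$$

Let $Y_h=n\hat R(h)$, and let $Y_h'$ be the same quantity on an independent sample $x'_1,\dots,x'_n$. Condition on the unordered pairs $\{x_k,x_k'\}$, and fix a $u$-net of size at most $\gamma$ on these $2n$ points. Over the random order within the pairs, Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda(Y_h'-Y_h)}\le e^{\lambda^2(Y_h+Y_h')/2}.$$
Take a union bound over the net, and approximate each $h$ by a net element. Except with probability $\delta$, every $h\in\mathcal C$ satisfies
$$(1-\lambda/2)Y_h'\le(1+\lambda/2)Y_h+\lambda^{-1}\log(\gamma/\delta)+3nu.\tag{21}$$

For any $h$ chosen from the first sample alone, Chebyshev's inequality gives, with probability at least $1/2$,
$$Y_h'\ge nR(h)-\sqrt{2nR(h)}\ge(1-\lambda)nR(h)-1/\lambda.$$
So, except with probability $2\delta$, (21) holds for all $h$ with this lower bound in place of $Y_h'$. This means
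$$R(h)\le(1+C\lambda)\hat R(h)+C\mathcal E\qquad\text{for all }h\in\mathcal C.$$
Combine this with (20), and rescale $\lambda$ and $\delta$ by constants. ∎

## VI. Optimality and examples

**Lower bounds.** Binary classification is the special case in which $\rho(x)$ is a diagonal qubit state and $h(x)=|f(x)\rangle\langle f(x)|$. On such data, a quantum learner is a randomized classical learner.

Let $\epsilon,\delta$ be below an absolute constant. A class of VC dimension $D\ge2$ requires $\Omega((D+\log(1/\delta))/\epsilon^2)$ samples in general, and $\Omega((D+\log(1/\delta))/\epsilon)$ samples when $R^*=0$ [13, Ch. 5].

Taking all functions on $\lfloor\log_2m\rfloor$ points shows that both finite-class rates are optimal. The same holds for Theorem 1: let every $\rho_k$ be the diagonal state of one labelled example. VC classes also satisfy $\log\gamma_{2,\infty}(n,s,\mathcal C)\le CD\log(2/s)$ [14, Sec. 8.3]. So Theorem 2(a), with $u=n^{-1/2}$, is tight up to a constant for each of them.

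**Circuits.** Let $h_U(x)=U\Pi(x)U^\dagger$, where $\Pi$ is a fixed projector-valued function and $U$ consists of $t$ two-qubit gates on $q$ qubits. Covering each gate, as in [1], gives $\log\gamma_{2,\infty}(n,s,\mathcal C)\le Ct\log(qt/s)$. Theorem 2(a) yields
$$n=O\big(\epsilon^{-2}(t\log(qt)+\log(1/\delta))\big).$$
The bounds obtained from [1, 5, 6] are quadratic in $t$.

**Position-dependent phase shifts.** Fix a projector $\Pi$ and a Hamiltonian with $\|H\|\le1$, in any dimension. Let $h_f(x)=e^{if(x)H}\Pi e^{-if(x)H}$, where $f:[0,1]\to[0,1]$ is 1-Lipschitz. Since $\|h_f(x)-h_{f'}(x)\|\le2|f(x)-f'(x)|$, the metric entropy at scale $s$ is $O(1/s)$.

The entropy integral converges, so $n=O(\epsilon^{-2}\log(e/\delta))$ suffices. With this entropy, the bounds of [1, 5, 6] are of order at least $\epsilon^{-4}$. Even an optimal finite-class bound on a single net gives only $\epsilon^{-3}$.
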